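\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\TT}{\mathbb{T}}\newcommand{\bS}{\mathbb{S}}
\newcommand{\FF}{\mathbb{F}}\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
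\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title[Singular Tube Thresholding at Every Condition Number]{Singular Tube Thresholding for Tensor Recovery at Every Restricted Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Tensor recovery, tubal rank, hard thresholding, restricted strong convexity, oracle complexity.}

\begin{document}

\begin{abstract}
Tensors of low tubal rank are a standard model for multi-way data, and iterative singular tube hard thresholding (ISTHT) is one of the simplest ways to recover them. Its convergence theorem assumes tubal-rank restricted strong convexity and smoothness, and gives a contraction only when the ratio $\kappa$ of the two constants is below $4/3$. We show that under the same two assumptions no bound on $\kappa$ is needed. An accelerated thresholding algorithm with an occasional finite search recovers an $n_1\times n_2\times n_3$ tensor of tubal rank $r$ to relative accuracy $\xi$, up to an error floor of optimal order, from $O(\sqrt\kappa\log(1/\xi))+\exp(\widetilde O(\kappa^2r^2n_3))$ gradients, whatever $n_1$ and $n_2$ are. For large $\kappa$, a lower bound matches the exponent up to logarithmic factors. For ISTHT itself we find the sharp condition under which the error floor disappears and the iterates converge linearly to the constrained minimizer.
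\end{abstract}

\maketitle

\section{Introduction}
Color images, videos and hyperspectral scenes are naturally stored as third-order tensors, and they must often be reconstructed from indirect measurements. Reconstruction is possible when the tensor has low rank in a suitable sense. Among the available notions of rank, the tubal rank induced by the t-product \cite{KM} is particularly convenient, since a best low-rank approximation is obtained by truncating the tensor singular value decomposition (t-SVD). Recovery can then be posed as the minimization of a loss $f$ over tensors of tubal rank at most $r$.

For this problem, Grotheer, Li, Ma, Needell and Qin \cite{G} introduced iterative singular tube hard thresholding (ISTHT), which truncates the t-SVD after each gradient step. Their main result \cite[Theorem 4.2]{G} assumes tubal-rank restricted strong convexity (tRSC) and smoothness (tRSS) of order $3r$, with constants $\mu$ and $L$. It bounds the error by a geometric term plus a floor proportional to a restricted norm of the gradient at the target $\cX^*$. At the best step size the geometric ratio is $2\sqrt{1-1/\kappa}$, where $\kappa=L/\mu$, so the theorem requires $\kappa<4/3$. For linear measurements they require the restricted isometry bound $\delta_{3r}<1/2$.

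Better constants are known for vectors and matrices. Under conditions of order $2r$, hard thresholding of matrices converges for $\kappa<2$ \cite{JMD,ZBL}. T.~Zhang \cite{TZ} extended this to $\kappa<3$ when $\nabla f(\cX^*)=0$, and showed that the range is sharp for step sizes below $1/L$. For sparse least squares, $\delta_{3r}<(\sqrt5-1)/2$ suffices \cite{ZL}. Nuclear norm minimization reaches $\delta_{2r}<1/\sqrt2$, that is, $\kappa<3+2\sqrt2$ \cite{CZ}, while the known condition for its tubal analogue deteriorates with $n_3$ \cite{FZ}. Larger condition numbers have been handled by raising the working rank, which requires restricted convexity at an order of about $\kappa^2r$ \cite{JTK,LB,TZ} or at least $\kappa r$ \cite{AS}. For sparse least squares, an essentially linear dependence on $\kappa$ is necessary for polynomial-time algorithms under a small-set expansion hypothesis \cite{LMW}. Thus, once the order is fixed, each of these guarantees bounds $\kappa$. Exhaustive search needs no such bound, but its cost is exponential in $r(n_1+n_2)n_3$.

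In this paper we remove the bound on $\kappa$. We assume only the tRSC and the tRSS as defined in \cite{G}, at order $2r$. Theorem~\ref{thm:main} gives a deterministic algorithm with iterates of tubal rank at most $r$ that satisfy an error bound of the same form as in \cite{G}, for every $\kappa$. Its floor has an absolute constant, and it reaches relative accuracy $\xi$ after
\[
O\big(\sqrt\kappa\log(1/\xi)\big)+\exp\big(O(\kappa^2r^2n_3\log^2(2\kappa rn_3))\big)
\]
evaluations of $f$ and $\nabla f$. The second term depends neither on $n_1$ and $n_2$, nor on $\xi$, nor on the singular values of $\cX^*$. It is exponential in the remaining parameters, so the result is a complexity statement and not a practical recommendation. However, Theorem~\ref{thm:lower} shows that for large $\kappa$, $n_1$ and $n_2$, every algorithm needs $\exp(\Omega(\kappa^2r^2n_3))$ evaluations.

We also remove the error floor for ISTHT itself. With noisy data, the gradient does not vanish at the constrained minimizer. Suppose that in each Fourier slice its spectral norm is at most $\nu$ times the $r$-th singular value of the minimizer. Theorem~\ref{thm:istht} shows that ISTHT converges linearly to this minimizer from every starting point, at a rate independent of $r$ and of the dimensions, if
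\[
\nu<L\,\frac{3\mu-L}{3L-\mu}.
\]
This bound is sharp for step sizes up to $1/L$. The case $\nu=0$ is the threshold of \cite{TZ}, where the proved rate depends on the rank. For $\nu>0$, the closest results we know establish uniqueness of the fixed point for matrices when $\nu<2\mu-1/\gamma$, with $\gamma$ the step size \cite{HLB,OCB}. At $\gamma=1/L$ this requires $\kappa<2$.

Several ingredients come from earlier work. Growing a subspace by singular vectors of gradients is the idea of greedy low-rank pursuit \cite{SGS}. Combining such growth with enumeration follows the use of adaptive sampling in \cite{DRVW}. Minimizing over a tangent space and then truncating is the Riemannian Gauss--Newton step \cite{LHLZ}. Our reduction from matrices to vectors is the doubly substochastic argument found in \cite{ACP,OCB}, and hiding the minimizer in a random cone is a classical device of oracle complexity \cite{NY}.

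Section~\ref{sec:pre} fixes the notation and the assumptions, and Section~\ref{sec:alg} presents the algorithms. The convergence theorems are proved in Section~\ref{sec:conv}. Section~\ref{sec:ex} tests their sharpness on worst-case examples; we report no numerical experiments. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Tensor Algebra}
Calligraphic letters denote tensors in $\RR^{n_1\times n_2\times n_3}$ or linear maps, and $\norm{\cdot}$ is the Frobenius norm of a tensor or a matrix. The singular values of a matrix $X$ are $s_1(X)\ge s_2(X)\ge\cdots$, its conjugate transpose is $X^H$, and $[n]=\{1,\dots,n\}$. We fix $1\le r\le\min\{n_1,n_2\}$.

Let $\widehat\cX$ be the discrete Fourier transform of $\cX$ along the third mode. For $0\le k\le n_3/2$, put $(\FF_k,\beta_k)=(\RR,1)$ if $k\in\{0,n_3/2\}$ and $(\FF_k,\beta_k)=(\mathbb C,2)$ otherwise, so that $\sum_k\beta_k=n_3$. We call
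\[
X_k=\sqrt{\beta_k/n_3}\;\widehat\cX(:,:,k+1)\in\FF_k^{n_1\times n_2}
\]
the \emph{blocks} of $\cX$. The map $\cX\mapsto(X_k)_k$ is an isometry onto $\bigoplus_k\FF_k^{n_1\times n_2}$, where $\ip XY=\operatorname{Re}\operatorname{tr}(X^HY)$. We may therefore define a tensor by its blocks.

\begin{definition}[\cite{KM}]
The \emph{tubal rank} of $\cX$ is the largest rank of its blocks, and $\TT_j$ is the set of tensors of tubal rank at most $j$. The singular tube hard thresholding operator $\cH_j$ keeps the $j$ leading singular triples of each block, with ties broken by any fixed rule.
\end{definition}

The tensor $\cH_j(\cZ)$ is a nearest point to $\cZ$ in $\TT_j$. Hence
\begin{equation}\label{eq:two}
\norm{\cH_r(\cZ)-\cY}\le2\norm{\cZ-\cY}\qquad\text{for }\cY\in\TT_r.
\end{equation}
We use the norm
\[
\norm{\cZ}_{(j)}=\norm{\cH_j(\cZ)}=\max\{\ip\cZ\cV:\cV\in\TT_j,\ \norm\cV\le1\},
\]
and the same notation for a single matrix. Note that $\norm\cZ_{(ij)}\le\sqrt i\,\norm\cZ_{(j)}$ for positive integers $i,j$.

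For $\cX\in\TT_r$, let $P_k$ and $Q_k$ be the orthogonal projectors onto the ranges of $X_k$ and $X_k^H$. The \emph{tangent space}
\[
\bS(\cX)=\{\cZ:(I-P_k)Z_k(I-Q_k)=0\text{ for all }k\}
\]
is a linear space that contains $\cX$ and is contained in $\TT_{2r}$. A tensor $\cN$ is \emph{normal} at $\cX$ if it is orthogonal to $\bS(\cX)$, that is, if $P_kN_k=0$ and $N_kQ_k=0$ for all $k$.

\subsection{Functions on a Tensor Space}
Throughout, $f:\RR^{n_1\times n_2\times n_3}\to\RR$ is differentiable. A \emph{query} returns $f$ and $\nabla f$ at one tensor.

\begin{definition}[\cite{G}]
The function $f$ satisfies the tRSC, respectively the tRSS, of order $j$ if, whenever $\cY-\cX\in\TT_j$,
\begin{align}
f(\cY)&\ge f(\cX)+\ip{\nabla f(\cX)}{\cY-\cX}+\tfrac\mu2\norm{\cY-\cX}^2,\tag{tRSC}\\
\norm{\nabla f(\cY)-\nabla f(\cX)}&\le L\norm{\cY-\cX}.\tag{tRSS}
\end{align}
Here $0<\mu\le L$, and $\kappa=L/\mu$ is the \emph{restricted condition number}.
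\end{definition}

\noindent\textbf{Remark.} By integration along a segment, the tRSS implies the \emph{weak tRSS},
\begin{equation}\label{eq:weak}
f(\cY)\le f(\cX)+\ip{\nabla f(\cX)}{\cY-\cX}+\tfrac L2\norm{\cY-\cX}^2\qquad\text{for }\cY-\cX\in\TT_j.
\end{equation}
The matrix literature mostly works with this weaker property. Theorem~\ref{thm:main} uses the tRSS itself, as \cite[Theorem 4.2]{G} does, and Section~\ref{sec:ex} shows that it must.

Suppose that the tRSC and \eqref{eq:weak} hold at order $2r$, and let $\bS\subseteq\TT_{2r}$ be a linear space with orthogonal projector $\cP_\bS$. Then $f$ is $\mu$-strongly convex and $L$-smooth on $\bS$. By \cite[Theorems 2.1.5 and 2.1.12]{Nes}, for $\cX,\cY\in\bS$,
\begin{equation}\label{eq:coco}
\ip{\mu\cR-\cD}{L\cR-\cD}\le0,\quad\text{where }\cR=\cX-\cY,\ \ \cD=\cP_\bS(\nabla f(\cX)-\nabla f(\cY)).
\end{equation}

The target $\cX^*$ may be any tensor in $\TT_r$. We write
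\[
g(\cX)=\norm{\nabla f(\cX)}_{(2r)},\qquad\eps=g(\cX^*).
\]
Let $\cX\in\TT_r$, $d=\norm{\cX-\cX^*}$ and $\Delta=f(\cX)-f(\cX^*)$. The tRSC and the tRSS of order $2r$ immediately give
\begin{gather}
\mu d-\eps\le g(\cX)\le Ld+\eps,\qquad
\tfrac\mu2d^2-\eps d\le\Delta\le\tfrac L2d^2+\eps d,\label{eq:basic}\\
\Delta\le g(\cX)d-\tfrac\mu2d^2\le g(\cX)^2/(2\mu).\label{eq:PL}
\end{gather}

\section{Proposed Algorithms}\label{sec:alg}
We consider the problem $\min_{\cX\in\TT_r}f(\cX)$. The ISTHT iteration of \cite{G} is
\begin{equation}\label{eq:istht}
\cX^{t+1}=\cH_r\big(\cX^t-\gamma\nabla f(\cX^t)\big).
\end{equation}
For $\kappa>3$ it can stall at a wrong tensor, so we supplement the gradient steps with a nonlocal move. The parameters are
\begin{gather*}
\ell=\lceil8\kappa\rceil,\qquad K=2r\ell^2,\qquad J=\lceil14K\log\ell\rceil,\\
h=(9Jn_3\ell^3)^{-1},\qquad M=\lceil9\sqrt\kappa\log\ell\rceil.
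\end{gather*}
None of them involves $n_1$ or $n_2$.

\subsection{Singular Tube Search}
The search enlarges the column and row spaces of the current iterate, one vector at a time, by singular vectors of gradients. The useful gradient is the one at the projection of $\cX^*$ onto the spaces built so far. This projection is unknown, but each new vector adds only $2r$ coordinates per block to its description, and these can be enumerated.

A \emph{guess} consists of the following data for each block $k$:
\begin{itemize}
\item matrices $\widetilde A_k,\widetilde B_k\in\FF_k^{(r+J)\times2r}$ whose entries have real and imaginary parts in $h\mathbb Z\cap[-1,1]$;
\item indices $i_{kj},i'_{kj}\in[K]$ for $0\le j<J$.
\end{itemize}
We write $\widetilde A_k^{\,j}$ and $\widetilde B_k^{\,j}$ for the first $r+j$ rows of these matrices. Singular vectors are chosen by a fixed rule, and the $i$-th singular vector of a matrix of rank less than $i$ is taken to be zero.

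\begin{algorithm}[ht]
\caption{Singular Tube Search, $\textsc{Search}(\cX,\varrho)$}\label{alg:search}
\begin{algorithmic}
\State\textbf{Input:} $\cX\in\TT_r$, radius $\varrho$.
\State\textbf{Output:} a tensor with the least value of $f$ among all $\cY^j$ computed below.
\For{every guess}
\State Let $U_k$, $V_k$ have $r$ orthonormal columns, with $U_kU_k^HX_kV_kV_k^H=X_k$
\For{$j=0,1,\dots,J-1$}
\State $Z_k=X_k+\varrho\,(U_k\widetilde A_k^{\,j})(V_k\widetilde B_k^{\,j})^H$ for all $k$
\State $\cY^j=\cH_r(\cZ)$, \ $\cG=\nabla f(\cY^j)$, \ $P_k=U_kU_k^H$, \ $Q_k=V_kV_k^H$
\State Append to $U_k$ the $i_{kj}$-th left singular vector of $(I-P_k)G_k$
\State Append to $V_k$ the $i'_{kj}$-th right singular vector of $P_kG_k(I-Q_k)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The nonzero columns of $U_k$ and of $V_k$ remain orthonormal, so $P_k$ and $Q_k$ are orthogonal projectors. Since $J=O(\kappa^2r\log(2\kappa))$, one search makes at most
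\begin{equation}\label{eq:count}
J\,K^{2Jn_3}(3/h)^{4r(r+J)n_3}\le\exp\big(C\kappa^2r^2n_3\log^2(2\kappa rn_3)\big)
\end{equation}
queries, for an absolute constant $C$.

\subsection{Accelerated Thresholding with Search}
Algorithm~\ref{alg:main} runs Nesterov's method on the current tangent space and thresholds the result. It calls the search only if the gradient has not become much smaller.

\begin{algorithm}[ht]
\caption{Accelerated Singular Tube Thresholding with Search}\label{alg:main}
\begin{algorithmic}
\State\textbf{Input:} tubal rank $r$, constants $\mu$ and $L$, initial tensor $\cX^0\in\TT_r$.
\For{$t=0,1,2,\dots$}
\State $\bS=\bS(\cX^t)$, \ $\cZ^0=\cW^0=\cX^t$
\For{$i=0,1,\dots,M-1$}
\State $\cZ^{i+1}=\cW^i-L^{-1}\cP_\bS\nabla f(\cW^i)$
\State $\cW^{i+1}=\cZ^{i+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(\cZ^{i+1}-\cZ^i)$
\EndFor
\State $\cY=\cH_r(\cZ^M)$
\State If $g(\cY)>g(\cX^t)/\ell^2$, replace $\cY$ by $\textsc{Search}(\cX^t,2g(\cX^t)/\mu)$
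\State $\cX^{t+1}=\cY$ if $f(\cY)\le f(\cX^t)$, and $\cX^{t+1}=\cX^t$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

If $\cZ^\circ$ minimizes $f$ on $\bS$, the standard guarantee for Nesterov's method \cite[Theorem 3.18]{Bub}, combined with strong convexity, gives
\begin{equation}\label{eq:nes}
\norm{\cZ^M-\cZ^\circ}^2\le(1+\kappa)e^{-M/\sqrt\kappa}\norm{\cZ^0-\cZ^\circ}^2.
\end{equation}

\section{Convergence Analysis}\label{sec:conv}
Up to and including Theorem~\ref{thm:main}, $f$ satisfies the tRSC and the tRSS of order $2r$. We show that the search always makes progress, and then that it is rarely needed. The first lemma says that if a matrix correlates with a low-rank matrix, then so does one of its leading singular vectors.

\begin{lemma}\label{lem:vec}
Let $G$ and $W$ be matrices of the same size, with $\operatorname{rank}W\le r$. One of the first $K$ left singular vectors of $G$, say $u$, satisfies
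\[
|\ip GW|\le\sqrt r\,\norm G_{(K)}\big(\norm{u^HW}+\norm W/\sqrt K\big).
\]
\end{lemma}

\begin{proof}
Let $G'=\sum_{i\le K}s_iu_iv_i^H$ be the rank-$K$ truncation of $G$. Since $G'^HW$ has rank at most $r$,
\[
|\ip{G'}W|^2\le r\norm{G'^HW}^2=r\sum_{i\le K}s_i^2\norm{u_i^HW}^2\le r\norm G_{(K)}^2\max_{i\le K}\norm{u_i^HW}^2.
\]
Moreover, $|\ip{G-G'}W|\le s_{K+1}(G)\sqrt r\,\norm W$ and $s_{K+1}(G)\le\norm G_{(K)}/\sqrt K$.
\end{proof}

\begin{lemma}\label{lem:search}
Let $\cX\in\TT_r$ and $\varrho>0$ satisfy $\norm{\cX-\cX^*}\le\varrho$. Then $\cY=\textsc{Search}(\cX,\varrho)$ satisfies
\[
f(\cY)-f(\cX^*)\le16\eps^2/\mu+\mu\varrho^2/\ell^4.
\]
\end{lemma}

\begin{proof}
It suffices to construct one guess for which some $\cY^j$ satisfies the bound. We construct it while the inner loop runs. Put $\eta=\varrho/\ell^3$.

\emph{Choice of the matrices.} By the SVD, $X_k^*-X_k=\varrho A_kB_k^H$, where $A_k$ and $B_k$ have $2r$ columns and spectral norm at most $1$. As soon as a column $u$ of $U_k$ is determined, define the corresponding row of $\widetilde A_k$ by rounding the real and imaginary parts of $u^HA_k$ toward zero on the grid $h\mathbb Z$. Define $\widetilde B_k$ from $V_k$ and $B_k$ in the same way. Each row is thus defined before it is first used.

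At step $j$, the matrices $\widetilde A_k^{\,j}$ and $\widetilde B_k^{\,j}$ differ from $U_k^HA_k$ and $V_k^HB_k$ by at most
\[
\tau=h\sqrt{4r(r+J)}\le3hJ\le1
\]
in Frobenius norm. Let $\overline\cY\in\TT_r$ have the blocks
\[
P_kX_k^*Q_k=X_k+\varrho P_kA_kB_k^HQ_k.
\]
Each block of $\cZ-\overline\cY$ has norm at most $\varrho(2\tau+\tau^2)\le9hJ\varrho$. Hence $\norm{\cZ-\overline\cY}\le\eta$, and \eqref{eq:two} gives
\begin{equation}\label{eq:round}
\norm{\cY^j-\overline\cY}\le2\eta.
\end{equation}

\emph{Choice of the indices.} At step $j$, let $\cW=\cX^*-\overline\cY$ and $w_j=\norm\cW$. Each block splits as $W_k=W_k'+W_k''$, where
\[
W_k'=(I-P_k)X_k^*,\qquad W_k''=P_kX_k^*(I-Q_k)
\]
are orthogonal to each other and have rank at most $r$. Consider the potential
\[
\Phi_j=\sum_k\Big(\norm{(I-P_k)X_k^*}^2+\norm{X_k^*(I-Q_k)}^2\Big),
\]
with $\Phi_J$ defined from the final $U_k,V_k$. Then $\Phi_0\le2\varrho^2$ and $\Phi_j\le2w_j^2$.

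Choose $i_{kj}$ by applying Lemma~\ref{lem:vec} to $(I-P_k)G_k$ and $W_k'$. Choose $i'_{kj}$ by applying it to the conjugate transposes of $P_kG_k(I-Q_k)$ and $W_k''$. The appended vectors $u_k,v_k$ satisfy $P_ku_k=0$ and $Q_kv_k=0$, so
\[
\Phi_j-\Phi_{j+1}=\sum_k\big(\norm{u_k^HX_k^*}^2+\norm{X_k^*v_k}^2\big)\ge\sum_k\big(\norm{u_k^HW_k'}^2+\norm{W_k''v_k}^2\big).
\]
Multiplication by projectors does not increase $\norm{G_k}_{(K)}$. Summing the bounds of Lemma~\ref{lem:vec} over the blocks and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:corr}
|\ip\cG\cW|\le\sqrt{2r}\,\norm\cG_{(K)}\Big(\sqrt{\Phi_j-\Phi_{j+1}}+w_j/\sqrt K\Big).
\end{equation}

\emph{A step with little progress.} There is some $j<J$ such that
\begin{equation}\label{eq:slow}
\Phi_j-\Phi_{j+1}\le(w_j^2+\eta^2)/K.
\end{equation}
Otherwise $\Phi_j+2\eta^2$ would shrink by the factor $1-1/(2K)$ at every step. This would give $2\eta^2\le e^{-J/(2K)}(2\varrho^2+2\eta^2)\le2\eta^2\ell^{-7}(\ell^6+1)$, which is false.

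Fix such a $j$ and put $d=\norm{\cY^j-\cX^*}$. Truncation does not enlarge column or row spaces, so $Y_k^j=P_kY_k^jQ_k$. Among tensors with this property, $\overline\cY$ is the nearest to $\cX^*$, and hence $w_j\le d$. The tRSS gives
\[
\norm\cG_{(K)}\le\norm{\cG-\nabla f(\cX^*)}+\norm{\nabla f(\cX^*)}_{(K)}\le Ld+\ell\eps.
\]
We now use the tRSC, then \eqref{eq:round}--\eqref{eq:slow} with $\sqrt{2r/K}=1/\ell$, and finally $L/\ell\le\mu/8$:
\begin{align*}
f(\cY^j)-f(\cX^*)+\tfrac\mu2d^2&\le\ip\cG{\cY^j-\cX^*}\le|\ip\cG\cW|+2\eta\norm\cG_{(K)}\\
&\le(Ld+\ell\eps)(2d/\ell+3\eta)\\
&\le\tfrac\mu4\big(d+8\eps/\mu\big)\big(d+\tfrac32\ell\eta\big)\\
&\le\tfrac\mu2d^2+16\eps^2/\mu+\mu\ell^2\eta^2.
\end{align*}
The last line follows from $(d+a)(d+b)\le2d^2+a^2+b^2$. Since $\ell^2\eta^2=\varrho^2/\ell^4$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\theta=\ell^{-4}$ and $d=\norm{\cX^t-\cX^*}>0$. Suppose that $\eps\le\theta\mu d$ and that no block of $\cX^*$ has a singular value in the interval $(\theta d/\sqrt{rn_3},\,d/\theta)$. Then iteration $t$ of Algorithm~\ref{alg:main} does not call the search.
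\end{lemma}

\begin{proof}
Let $P_k,Q_k$ be the projectors defining $\bS=\bS(\cX^t)$, and let $d_k=\norm{X_k^t-X_k^*}$. Let $F_k$ be the part of the SVD of $X_k^*$ with singular values at least $d/\theta$. The remaining parts have total norm at most $\theta d$, since they involve at most $rn_3$ singular values. With $F_k^+$ the pseudoinverse, we have $F_k=X_k^*F_k^+X_k^*$. Therefore
\[
\norm{(I-P_k)F_k(I-Q_k)}=\norm{(I-P_k)(X_k^*-X_k^t)F_k^+(X_k^*-X_k^t)(I-Q_k)}\le\theta d_k^2/d\le\theta d_k.
\]
Thus $\overline\cX=\cP_\bS\cX^*$ satisfies $\norm{\overline\cX-\cX^*}\le2\theta d$. Note also that $\overline\cX-\cX^*\in\TT_r$.

Let $\cZ^\circ$ minimize $f$ on $\bS$. Strong convexity on $\bS$ and the tRSS give
\[
\mu\norm{\cZ^\circ-\overline\cX}\le\norm{\cP_\bS\nabla f(\overline\cX)}\le2L\theta d+\eps.
\]
Hence $\norm{\cZ^\circ-\cX^*}\le5\kappa\theta d\le d$. By \eqref{eq:nes},
\[
\norm{\cZ^M-\cZ^\circ}^2\le2\kappa\ell^{-9}(2d)^2\le\theta^2d^2.
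\]
So \eqref{eq:two} yields $\norm{\cY-\cX^*}\le12\kappa\theta d$ for $\cY=\cH_r(\cZ^M)$. By \eqref{eq:basic}, $g(\cX^t)\ge\mu d/2$ and
\[
g(\cY)\le13\kappa^2\theta\mu d\le26\kappa^2\theta\,g(\cX^t)\le g(\cX^t)/\ell^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ satisfy the tRSC and the tRSS of order $2r$ with arbitrary constants $0<\mu\le L$. Let $\cX^0,\cX^*\in\TT_r$ and $\eps=\norm{\nabla f(\cX^*)}_{(2r)}$. Then the iterates of Algorithm~\ref{alg:main} satisfy
\begin{equation}\label{eq:main}
\norm{\cX^t-\cX^*}\le\max\Big\{(8\kappa)^{-t/2}\norm{\cX^0-\cX^*},\ \frac{13\eps}\mu\Big\}\qquad\text{for all }t\ge0.
\end{equation}
Moreover, there is an absolute constant $C$ such that for every $0<\xi<1$, after at most
\begin{equation}\label{eq:cost}
C\sqrt\kappa\log(1/\xi)+\exp\big(C\kappa^2r^2n_3\log^2(2\kappa rn_3)\big)
\end{equation}
queries, the current iterate and all later ones lie within $\max\{\xi\norm{\cX^0-\cX^*},13\eps/\mu\}$ of $\cX^*$.
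\end{theorem}

\begin{proof}
Write $d_t=\norm{\cX^t-\cX^*}$, $\Delta_t=f(\cX^t)-f(\cX^*)$ and $g_t=g(\cX^t)$. Call $t$ \emph{active} if $\Delta_t>64\eps^2/\mu$. Since $\Delta_t$ is nonincreasing, the active indices form an initial segment. If $t$ is not active, then \eqref{eq:basic} gives $d_t\le(1+\sqrt{129})\eps/\mu\le13\eps/\mu$.

Let $t$ be active. Then $\eps\le\sqrt{\mu\Delta_t}/8$, so $\eps d_t\le(\Delta_t+\mu d_t^2)/16$. Inserting this in \eqref{eq:basic} gives
\begin{equation}\label{eq:active}
\mu d_t^2/3\le\Delta_t\le Ld_t^2.
\end{equation}
In particular $d_t>0$ and $\eps\le Ld_t/8$. It follows that $g_t\le9Ld_t/8$, and hence
\[
g_t^2/\mu\le4\kappa^2\Delta_t\le\ell^2\Delta_t/16.
\]
If the search is not called, then \eqref{eq:PL} gives
\[
\Delta_{t+1}\le g(\cY)^2/(2\mu)\le g_t^2/(2\mu\ell^4)\le\Delta_t/\ell^2.
\]
If it is called, note that $d_t\le2g_t/\mu$ by \eqref{eq:PL}, because $\Delta_t>0$. Lemma~\ref{lem:search} then gives
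\[
\Delta_{t+1}\le16\eps^2/\mu+4g_t^2/(\mu\ell^4)\le16\eps^2/\mu+\Delta_t/(4\ell^2).
\]
In both cases,
\begin{equation}\label{eq:drop}
\Delta_{t+1}\le\max\{\Delta_t/\ell^2,\ 64\eps^2/\mu\}.
\end{equation}
For active $t\ge1$, \eqref{eq:active} and \eqref{eq:drop} yield $d_t^2\le3\kappa\ell^{-2t}d_0^2\le\ell^{-t}d_0^2$. This proves \eqref{eq:main}.

Next we count the active iterations that call the search. At such an iteration, one of the two hypotheses of Lemma~\ref{lem:local} fails. By \eqref{eq:active}, $\Delta_t$ then lies in one of the intervals
\[
\Big(\frac{64\eps^2}\mu,\ \frac{\kappa\eps^2}{\mu\theta^2}\Big),\qquad\Big(\frac{\mu\theta^2s^2}3,\ \frac{Lrn_3s^2}{\theta^2}\Big),
\]
where $s$ ranges over the nonzero singular values of the blocks of $\cX^*$. There are at most $rn_3+1$ nonempty intervals, and the endpoints of each have ratio at most $\ell^{17}rn_3$. By \eqref{eq:drop}, each contains at most $10+\log(rn_3)$ active values $\Delta_t$. The active iterations therefore call the search at most $(rn_3+1)(10+\log(rn_3))$ times in total.

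The stated accuracy holds from the first inactive index on, and also from the index $\lceil2\log(1/\xi)/\log\ell\rceil$ on. All iterations before the earlier of these two indices are active, and each makes at most $M+2$ queries outside the search. Together with \eqref{eq:count}, this gives \eqref{eq:cost}.
\end{proof}

\noindent\textbf{Remark.} Each query is accompanied by a bounded number of t-SVDs and blockwise matrix products. For fixed $r$, $n_3$ and $\kappa$, the arithmetic cost is therefore polynomial in $n_1$, $n_2$ and $\log(1/\xi)$. The floor is optimal up to the factor $13$. Indeed, for $f=\frac\mu2\norm\cdot^2$ and $\cV\in\TT_r$, both $\cV$ and $-\cV$ are targets with $\eps=\mu\norm\cV$, and they are $2\eps/\mu$ apart.

We now specialize to linear measurements. The tubal-rank restricted isometry constant $\delta_{2r}$ of a linear map $\cA$ is the least $\delta$ such that $\big|\norm{\cA(\cV)}^2-\norm\cV^2\big|\le\delta\norm\cV^2$ on $\TT_{2r}$ \cite{FZ}.

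\begin{corollary}
Let $f(\cX)=\frac12\norm{\cA(\cX)-\mathbf y}^2$, where $\mathbf y=\cA(\cX^*)+\mathbf e$ and $\cX^*\in\TT_r$. If $\delta_{2r}<1$, then Theorem~\ref{thm:main} applies with
\[
\mu=1-\delta_{2r},\qquad L=\sqrt{1+\delta_{2r}}\,\norm\cA_{\rm op},\qquad\eps\le\sqrt{1+\delta_{2r}}\,\norm{\mathbf e}.
\]
\end{corollary}

\begin{proof}
The Hessian of $f$ is $\cA^*\cA$, and $\nabla f(\cX^*)=-\cA^*(\mathbf e)$. For $\cV\in\TT_{2r}$ of unit norm we have $1-\delta_{2r}\le\norm{\cA(\cV)}^2\le1+\delta_{2r}$. It remains to use $\norm{\cA^*\cA(\cV)}\le\norm\cA_{\rm op}\norm{\cA(\cV)}$ and $|\ip{\cA^*(\mathbf e)}\cV|\le\norm{\mathbf e}\norm{\cA(\cV)}$.
\end{proof}

\noindent\textbf{Remark.} The restricted isometry property gives the weak tRSS with $L=1+\delta_{2r}$, but in general it does not give the tRSS with that constant. For $m\le n_1n_2n_3$ normalized Gaussian measurements, $\norm\cA_{\rm op}^2$ is of order $n_1n_2n_3/m$. The constant $L$ above is thus bounded at a fixed sampling rate, but not when the rate tends to zero.

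We turn to the unmodified iteration \eqref{eq:istht}. For $\nu\ge0$, let $\mathbb N_\nu$ be the set of tensors $\cN$ that are normal at $\cX^*$ and satisfy $s_1(N_k)\le\nu s_r(X_k^*)$ for all $k$. Put
\[
\eps_\nu=\min_{\cN\in\mathbb N_\nu}\norm{\nabla f(\cX^*)+\cN}_{(2r)}\le\eps,\qquad\nu_*=L\,\frac{3\mu-L}{3L-\mu}\le\mu.
\]
If $\nu>0$ and $\cN\in\mathbb N_\nu$, then $\cX^*$ is a nearest point in $\TT_r$ to both $\cX^*\pm\cN/\nu$. Hence $|\ip\cN{\cX-\cX^*}|\le\frac\nu2d^2$ for $\cX\in\TT_r$ and $d=\norm{\cX-\cX^*}$, which is also true for $\nu=0$. Under the tRSC and the weak tRSS of order $2r$, it follows that
\begin{equation}\label{eq:gap}
\tfrac{\mu-\nu}2d^2-\eps_\nu d\le f(\cX)-f(\cX^*)\le\tfrac{L+\nu}2d^2+\eps_\nu d.
\end{equation}
In particular, if $\eps_\nu=0$ and $\nu<\mu$, then $\cX^*$ is the unique minimizer of $f$ on $\TT_r$.

\begin{theorem}\label{thm:istht}
Let $f$ satisfy the tRSC and the weak tRSS of order $2r$ with $\mu<L<3\mu$, and let $0\le\nu<\nu_*$. There are $q<1$ and $C$, depending only on $\mu/L$ and $\nu/L$, such that for all $\cX^0,\cX^*\in\TT_r$ the iteration \eqref{eq:istht} with $\gamma=1/L$ satisfies
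\[
\norm{\cX^t-\cX^*}\le Cq^t\norm{\cX^0-\cX^*}+C\eps_\nu/\mu.
\]
In particular, if $-\nabla f(\cX^*)\in\mathbb N_\nu$, then the iterates converge linearly to $\cX^*$.
\end{theorem}

\begin{proof}
After dividing $f$ by $L$, we may assume $L=1$. Constants $c,C_i>0$ depend only on $\mu$ and $\nu$. Let $\cX=\cX^t$, $\cR=\cX-\cX^*$, $d=\norm\cR$, $\cG=-\nabla f(\cX)$ and $\Gamma=f(\cX^t)-f(\cX^{t+1})$. The main step is to prove
\begin{equation}\label{eq:goal}
d^2\le C_1(\Gamma+\eps_\nu^2).
\end{equation}
Since $\cX^{t+1}$ is a nearest point to $\cX+\cG$ in $\TT_r$, the weak tRSS gives
\begin{equation}\label{eq:desc}
2\Gamma\ge2\ip\cG{\cY-\cX}-\norm{\cY-\cX}^2\qquad\text{for all }\cY\in\TT_r.
\end{equation}

\emph{Removing the tangential parts.} Let $\Pi$ multiply each block on the left by the orthogonal projector onto $\operatorname{range}X_k+\operatorname{range}X_k^*$. Its range lies in $\TT_{2r}$ and contains $\cX$ and $\cX^*$. It commutes with the projectors onto $\bS(\cX)$ and $\bS(\cX^*)$.

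Write $\Pi\cG=\cN+\cE_1$, with $\cN$ normal at $\cX$ and $\cE_1\in\bS(\cX)$. Let $P_k,Q_k$ be the projectors defining $\bS(\cX)$. Applying \eqref{eq:desc} with $Y_k=X_k+P_kG_k$, and again with $Y_k=X_k+G_kQ_k$, gives
\[
\norm{\cE_1}^2\le\sum_k\big(\norm{P_kG_k}^2+\norm{G_kQ_k}^2\big)\le4\Gamma.
\]
Since $\Pi$ maps $\mathbb N_\nu$ into itself, we can also write $-\Pi\nabla f(\cX^*)=\cN^*+\cE_2$, with $\cN^*\in\mathbb N_\nu$ and $\norm{\cE_2}\le\eps_\nu$.

Put $\cE=\cE_1-\cE_2$ and $\cD=\Pi(\nabla f(\cX)-\nabla f(\cX^*))$, so that $\cN-\cN^*=-\cD-\cE$. By \eqref{eq:coco}, $\ip{\mu\cR-\cD}{\cR-\cD}\le0$, or equivalently $\norm{(1+\mu)\cR-2\cD}\le(1-\mu)d$. Therefore
\begin{equation}\label{eq:up}
\Theta:=\ip{\mu\cR+\cN-\cN^*}{\cR+\cN-\cN^*}\le\norm\cE\,d+\norm\cE^2.
\end{equation}

\emph{Reduction to vectors.} Fix a block and pad its matrices with zeros to squares of size $n_1+n_2$. By normality, there are orthonormal bases $(u_i)$, $(v_i)$ and real vectors $x$, $z$ such that
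\[
X_k=\sum_ix_iu_iv_i^H,\qquad N_k=\sum_iz_iu_iv_i^H,
\]
where $x$ is supported in $[r]$ and $z$ outside $[r]$. Represent $X_k^*$ and $N_k^*$ in the same way by vectors $x^*,z^*$ and bases $(\tilde u_j),(\tilde v_j)$.

By the Cauchy--Schwarz inequality, the rows and columns of the real matrix $\omega_{ij}=\ip{u_iv_i^H}{\tilde u_j\tilde v_j^H}$ have $\ell_1$-norm at most $1$. So $(|\omega_{ij}|)$ is entrywise dominated by a doubly stochastic matrix. Birkhoff's theorem, followed by a choice of biased random signs, shows that $\omega=\mathbb ES$ for a random signed permutation matrix $S$. Choose such an $S$ in every block and put $x'=Sx^*$ and $z'=Sz^*$. With the block index suppressed, define
\[
\Theta_S=\sum_k\ip{\mu(x-x')+z-z'}{x-x'+z-z'},\qquad d_S^2=\sum_k\norm{x-x'}^2.
\]
Expanding the products shows that $\mathbb E\Theta_S=\Theta$ and $\mathbb Ed_S^2=d^2$.

\emph{A scalar identity.} In a given block, let $T$ be the image of $[r]$ under the permutation. A coordinate $i\in[r]\cap T$ contributes $\mu(x_i-x_i')^2$ to $\Theta_S$. A coordinate outside $[r]\cup T$ contributes a square to $\Theta_S$ and nothing to $d_S^2$. Match the coordinates $i\in[r]\setminus T$ bijectively with the coordinates $j\in T\setminus[r]$. For a matched pair, put $a=x_i$, $b=x_j'$, $p=z_i'$ and $w=z_j$, so that $|p|\le\nu|b|$. The pair contributes $a^2+b^2$ to $d_S^2$, and it contributes
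\[
\phi=(\mu a-p)(a-p)+(\mu b-w)(b-w)
\]
to $\Theta_S$. Comparing coefficients, with $\nu_*=(3\mu-1)/(3-\mu)$, gives
\begin{align*}
\phi+\frac{1-\mu}2(w^2-a^2)={}&\frac{3\mu-1}2\Big(a-\frac{1+\mu}{3\mu-1}p\Big)^2+\frac{3-\mu}2\Big(w-\frac{1+\mu}{3-\mu}b\Big)^2\\
&+\frac{1-\mu}{2\nu_*}\big(\nu_*^2b^2-p^2\big).
\end{align*}
Since $|p|\le\nu|b|$ and $\nu<\nu_*$, the last term is at least a positive multiple of $b^2$. The first term then controls $a^2$, so the right side is at least $c(a^2+b^2)$ for some $0<c\le\mu$.

Let $\cX'$ collect the terms $x_iu_iv_i^H$ with $i\in[r]\setminus T$, and let $\cN'$ collect the terms $z_ju_jv_j^H$ with $j\in T\setminus[r]$. Nonzero terms do not involve the padding, so these are tensors of the original size. We have shown that
\[
\Theta_S\ge cd_S^2-\tfrac{1-\mu}2\big(\norm{\cN'}^2-\norm{\cX'}^2\big).
\]
The tensor $\cY=\cX-\cX'+\cN'$ lies in $\TT_r$ and in the range of $\Pi$. Thus \eqref{eq:desc} gives
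\[
2\Gamma\ge\norm{\cN'}^2-\norm{\cX'}^2-2\ip{\cE_1}{\cX'}.
\]
As $\norm{\cX'}\le d_S$, we obtain $\Theta_S\ge cd_S^2-\Gamma-\norm{\cE_1}d_S$. Take expectations, and use $\mathbb Ed_S\le d$ and \eqref{eq:up}:
\[
cd^2\le\Gamma+(\norm{\cE_1}+\norm\cE)d+\norm\cE^2.
\]
Since $\norm{\cE_1}\le2\sqrt\Gamma$ and $\norm\cE\le2\sqrt\Gamma+\eps_\nu$, this implies \eqref{eq:goal}.

\emph{The recursion.} Let $\Delta_t=f(\cX^t)-f(\cX^*)$. By \eqref{eq:gap} and \eqref{eq:goal},
\[
\Delta_t\le C_2(\Delta_t-\Delta_{t+1}+\eps_\nu^2)
\]
for some $C_2>1$. Hence $\Delta_t\le(1-1/C_2)^t\Delta_0+C_2\eps_\nu^2$. Applying the upper bound in \eqref{eq:gap} to $\Delta_0$ and the lower bound to $\Delta_t$ completes the proof.
\end{proof}

\section{Worst-Case Examples}\label{sec:ex}
We now show that the exponent in Theorem~\ref{thm:main} and the threshold in Theorem~\ref{thm:istht} are not artifacts of the proofs.

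\subsection{The Cost of a Large Condition Number}
We use the following concentration inequality \cite[Theorem 5.17]{Mec}. Consider a product of copies of $SO(n)$ and $SU(n)$, with Haar measure and the $\ell_2$-sum of the Frobenius metrics. If $F$ is a $\Lambda$-Lipschitz function on this product, then for $u>0$,
\begin{equation}\label{eq:conc}
\mathbb P(F\ge\mathbb EF+u)\le\exp\big(-(n-2)u^2/(24\Lambda^2)\big).
\end{equation}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Suppose that
\[
n:=\min\big\{n_1,\ n_2,\ \lfloor\kappa^2r/48^2\rfloor\big\}\ge168^2r.
\]
Consider any algorithm, possibly randomized, that makes at most $T$ queries at tensors of arbitrary tubal rank. There is a function $f$ such that:
\begin{enumerate}
\item $f$ satisfies the tRSC and the tRSS of order $3r$ with $\mu=1/12$ and $L=\kappa/12$;
\item $f$ has a unique global minimizer $\cX^*$, which lies in $\TT_r$ and has norm $1$;
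\item the output lies within $1/2$ of $\cX^*$ with probability at most $(T+1)e^{-crnn_3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $O_k$ be independent Haar matrices, in $SO(n)$ for real blocks and in $SU(n)$ for complex blocks. Define $\cX^*$ and $\cJ$ by the following blocks, padded with zeros:
\[
X_k^*=\sqrt{\frac{\beta_k}{rn_3}}\,O_k\begin{bmatrix}I_r&0\\0&0\end{bmatrix}O_k^H,\qquad J_k=\sqrt{\frac{\beta_k}{rn_3}}\,I_n.
\]
Then $\norm{\cX^*}=\ip\cJ{\cX^*}=1$, $\norm\cJ=\sqrt{n/r}$ and $\norm\cJ_{(j)}\le\sqrt{j/r}$. With $\vartheta=1/84$, put
\[
\psi(\cX)=\frac{\ip{\cX^*}\cX-\vartheta\norm\cX}{1-\vartheta},\qquad
f_0(\cX)=\tfrac12\norm\cX^2+\tfrac12\big(\ip\cJ\cX-1\big)^2,
\]
and let $f=f_0-\frac12\max\{\psi,0\}^2$. We have $\psi(\cX)\le\norm\cX$, with equality exactly at the nonnegative multiples of $\cX^*$. So $f\ge0$, and $f$ vanishes only at $\cX^*$. This proves (2).

The gradient of $f$ is continuous. It equals $\nabla f_0$ outside the open convex cone $\Omega=\{\psi>0\}$, which does not contain $0$. Every segment splits into at most three pieces lying inside or outside $\Omega$. For (1) it therefore suffices to bound the Hessians of $f$ on $\Omega$ and of $f_0$, and to integrate. On $\Omega$,
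\[
\nabla^2f=I+\cJ\otimes\cJ-\nabla\psi\otimes\nabla\psi-\psi\nabla^2\psi,
\]
where $\norm{\nabla\psi-\cX^*}\le3\vartheta$ and $0\preceq-\psi\nabla^2\psi\preceq\frac\vartheta{1-\vartheta}I$.

Let $\cV\in\TT_{3r}$ have unit norm. Write $\cV=a\cX^*+\cV'$ with $\cV'\perp\cX^*$, and put $b=\norm{\cV'}$ and $y=\ip\cJ\cV$. Since $\cV'\in\TT_{4r}$, we have $|a|\le|y|+2b$. Hence $1=a^2+b^2\le6(y^2+b^2)$, and
\begin{gather*}
\ip\cV{\nabla^2f\,\cV}\ge1+y^2-(|a|+3\vartheta)^2\ge y^2+b^2-7\vartheta\ge\tfrac1{12},\\
\norm{\nabla^2f\,\cV}\le2+\sqrt{3n/r}\le4\sqrt{n/r}\le\kappa/12.
\end{gather*}
Both bounds also hold for $\nabla^2f_0=I+\cJ\otimes\cJ$. This proves (1).

Fix a tensor $\cX$ of unit norm. As a function of $(O_k)_k$, the inner product $\ip{\cX^*}\cX$ is $\sqrt{8/(rn_3)}$-Lipschitz. Its mean is $\frac rn\ip\cJ\cX\le\sqrt{r/n}\le\vartheta/2$. By \eqref{eq:conc} and homogeneity, every fixed tensor lies in $\Omega$ with probability at most $e^{-crnn_3}$.

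Fix the internal randomness of the algorithm and run it on $f_0$, which does not depend on $(O_k)_k$. With probability at least $1-(T+1)e^{-crnn_3}$, none of its queries lies in $\Omega$, and neither does its output. In that event the run on $f$ is identical. Every tensor within $1/2$ of $\cX^*$ lies in $\Omega$, so the output is not such a tensor. Averaging over the internal randomness and choosing a suitable realization of $(O_k)_k$ proves (3).
\end{proof}

\noindent\textbf{Remark.} For large $\kappa$ and $\min\{n_1,n_2\}\ge\kappa^2r$, this matches the exponent in \eqref{eq:cost} up to logarithmic factors. The same functions satisfy $\ip\cV{\nabla^2f\,\cV}\le2+y^2\le5$ for every $n$. So if the tRSS is replaced by the weak tRSS, no query bound independent of $n_1$ and $n_2$ exists, even for $\kappa=60$.

For deterministic algorithms, small $\xi$ and large $n_2$, the first term in \eqref{eq:cost} is also of optimal order when $\kappa\ge2$. Take any $\mu$-strongly convex, $L$-smooth function of the horizontal slice $\cX(1,:,:)$, and add $\mu/2$ times the squared norm of the other entries. The minimizer has tubal rank at most one, so the classical lower bound of order $\sqrt\kappa\log(1/\xi)$ \cite{NY} applies.

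\subsection{The Range of ISTHT}
The next example shows that the condition $\nu<\nu_*$ cannot be relaxed for any step size up to $1/L$. When $\kappa>3$ we have $\nu_*<0$, and the example applies with $\nabla f(\cX^*)=0$.

\begin{proposition}
Let $\min\{n_1,n_2\}\ge2r$, $0\le\nu<\mu<L$ and $\nu>\nu_*$. There are a quadratic $f$, with Hessian eigenvalues $\mu$ and $L$, and a tensor $\cX^*\in\TT_r$ with $-\nabla f(\cX^*)\in\mathbb N_\nu$, such that \eqref{eq:istht} has a fixed point other than $\cX^*$ for every $0<\gamma\le1/L$.
\end{proposition}

\begin{proof}
Normalize $L=1$. Let $\cB_1$ and $\cB_2$ have first frontal slices $r^{-1/2}\operatorname{diag}(I_r,0)$ and $r^{-1/2}\operatorname{diag}(0_r,I_r)$, padded with zeros, and let their other frontal slices vanish. Put $\cX^*=\cB_2$ and
\[
f(\cX)=\tfrac12\norm{\cX-\cB_2}^2-\tfrac{1-\mu}4\ip{\cB_1-\cB_2}{\cX-\cB_2}^2-\nu\ip{\cB_1}\cX.
\]
The Hessian has eigenvalues $\mu$ and $1$, and $-\nabla f(\cX^*)=\nu\cB_1\in\mathbb N_\nu$. For
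\[
a=\frac{1-\mu+2\nu}{1+\mu},\qquad b=1-\frac{(1-\mu)(1+a)}2,
\]
direct calculation gives $\nabla f(a\cB_1)=-b\cB_2$. Since $a<1$, we have $b>0$. The inequality $a>b$ is equivalent to $\nu>\nu_*$. Hence $\cH_r(a\cB_1+\gamma b\cB_2)=a\cB_1$ for $0<\gamma\le1$.
\end{proof}

\section{Conclusion}\label{sec:con}
Tubal-rank restricted strong convexity and smoothness of order $2r$ suffice for linearly convergent recovery at every condition number. Beyond the usual accelerated rate, the price is a one-time cost that does not depend on $n_1$ and $n_2$, and for large $\kappa$ its exponent is $\kappa^2r^2n_3$ up to logarithmic factors. For ISTHT with step size $1/L$, the condition $\nu<L(3\mu-L)/(3L-\mu)$ is the sharp requirement for global convergence to the constrained minimizer. We have not closed the logarithmic gap in the exponent, located the value of $\kappa$ at which an exponential cost first becomes necessary, or treated algorithms that see only stochastic gradients.

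\end{document}
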